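# A DETERMINISTIC SUBPOLYNOMIAL-TIME ALGORITHM FOR FINITE-DIMENSIONAL OPTIMAL CONTROL AND HOMOGENIZATION IN RANDOM CHECKERBOARD MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the total cost of optimal control under uncertainty when the random parameters are numerous and equally important. The state equation is a uniformly elliptic semilinear PDE on the unit cube in dimension $n\in\{2,3\}$ with a monotone polynomial nonlinearity (at most cubic if $n=3$). Its coefficients are constant on the cells of a dyadic grid. They depend locally and polynomially on $m$ bounded i.i.d. parameters of known law, in the same way throughout each of $M$ macroscopic blocks. The control is box-constrained and has a fixed finite dimension. We prove that a deterministic algorithm finds a globally $\varepsilon$-optimal control of the *undiscretized* problem in
$$O\Big(M\,\log m\;\exp\big(C(\log\tfrac1\varepsilon)^{1-1/n}\big)\Big)$$
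arithmetic operations. The cost thus grows more slowly than every power of $1/\varepsilon$, and only logarithmically with the number of parameters. No small variance, decay of the parameters, or convexity is assumed. The same algorithm computes the homogenized matrix of a random checkerboard of any fixed contrast in $\exp(O((\log\frac1\varepsilon)^{1-1/n}))$ operations. Under the exponential time hypothesis, the exponent $1-1/n$ cannot be lowered for the class of control problems considered.

**Key words.** optimal control under uncertainty, semilinear elliptic equations, stochastic homogenization, global optimization, multilevel preconditioning, computational complexity

**AMS subject classifications.** 35B27, 35J61, 35R60, 49M41, 65N30, 65Y20, 68Q17

## 1. Introduction.

In this paper we develop an algorithm for semilinear elliptic optimal control problems in random media and bound its entire cost, including the discretization in space, the integration over the parameters, and the nonconvex optimization. The starting point is the inexact trust-region method of Garreis and Ulbrich [12] and its application to uncertain coefficients [13]. That method converges to stationarity if the expected objective and its gradient can be evaluated with arbitrarily small deterministic error bounds, see [12, (3.15)]. We ask how expensive such bounds have to be.

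We consider media with one independent parameter per grid vertex, all having the same law, and controls of fixed finite dimension. For this class, we compute a polynomial which approximates the reduced objective and its gradient to accuracy $\varepsilon$ on the whole feasible set. Minimizing it gives a globally $\varepsilon$-optimal control. The work is subpolynomial in $1/\varepsilon$ and logarithmic in the number of parameters (Theorem 2.2). In two dimensions, the dependence on the accuracy is $\exp(C\sqrt{\log(1/\varepsilon)})$. Since exponentially many parameters are affordable, we also obtain homogenized coefficients at subpolynomial cost (Corollary 2.3). A conditional lower bound shows that the exponent is the right one for the control problem (Theorem 2.4).

As in [12], we work with a deterministic reference operator. We take it to be the inverse of a multilevel preconditioner and connect it to the state equation by a homotopy. Then $k=O(\log(1/\varepsilon))$ Taylor coefficients along the homotopy suffice. The main task is to compute their expectations exactly in time $\exp(O(k^{1-1/n}))$ per block and grid level. A term of order $k$ involves only $O(k)$ basis functions and parameters, so some shifted dyadic grid separates it cheaply. We assign each term to exactly one such grid and sum all terms by recursion over the cubes of the grids. The parameters are averaged out during this recursion. Consequently, most cubes of a given size pose the same subproblem, and neither the fine mesh nor the list of parameters is ever formed.

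Existing methods for control under uncertainty use, for example, sparse grids [20], quasi-Monte Carlo rules [18], or low-rank tensors [13]. For fixed $m$, tensor quadrature needs only $(\log(1/\varepsilon))^{O(m)}$ points. The dimension-independent rates for sparse approximations and quasi-Monte Carlo rules are algebraic and rely on a decay of the parameters' influence [10, 18]. Equally important parameters are discussed in [5], and expected solution operators are compressed in [11]. Sufficient conditions for the global optimality of a computed control are given in [2]. For homogenized coefficients, Mourrat [23] showed in the lattice setting that about $\varepsilon^{-2}$ operations suffice, and that this is essentially optimal for methods which learn the medium by inspecting a sample. Our algorithm uses the law instead. We are not aware of an earlier subpolynomial bound for homogenized coefficients of general random checkerboards, or of one for the control problem with polynomial dependence on $m$.

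Several tools are borrowed. Approximation by continuing a truncated Taylor series is Barvinok's method [7], see also [26]; analytic continuation in the contrast is classical for effective coefficients [15]. The closest counting result is due to Zbarsky [28], who enumerates self-avoiding walks in subexponential time by shifted cuts and inclusion–exclusion. In contrast to walks, the terms considered here interact on all length scales. Shifted quadtrees are used in [4], and shifts with an odd denominator in [9]. Our product formula is the Lagrange–Good formula [16, 14], written with commuting and anticommuting variables in the spirit of [25, 1]. Repeated subproblems on dyadic grids are exploited in [17] and, for deterministic elliptic equations, in [6]. The lower bound uses a grid embedding of the type studied in [21].

Our results are complexity statements. The constants are large, and we have not implemented the algorithm. Distributed controls of unbounded dimension are not covered.

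The paper is organized as follows. Section 2 introduces the model problem and states the results. Section 3 reduces the problem to the computation of Taylor coefficients, and section 4 presents the algorithm for them. Section 5 treats the applications, and section 6 proves the lower bound.

## 2. Model problem.

Let $n\in\{2,3\}$, $\Omega=(0,1)^n$, and $Y=H_0^1(\Omega)$ with $\|y\|_Y=\|\nabla y\|_{L^2(\Omega)}$. A *dyadic cube of level $l$* is a set $2^{-l}(i+[0,1)^n)$ with $i\in\mathbb Z^n$.

### 2.1. A class of semilinear, elliptic PDEs in random media.

We fix levels $0\le\ell_0\le\ell_1$ with $\ell_1\ge1$. The dyadic cubes of level $\ell_0$ in $[0,1)^n$ are called *blocks*, and those of level $\ell_1$ are called *cells*. There are $M=2^{n\ell_0}$ blocks, and the cells have width $h=2^{-\ell_1}$. Each of the $m=(2^{\ell_1}+1)^n$ cell vertices carries a random parameter in $[-1,1]^r$. The parameters are independent with common law $\mu$ and are collected in $\xi$.

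A *coefficient field* is a function of $(x,\xi)$ which is constant in $x$ on each cell. Its value there is a polynomial of degree at most $d$ in the parameters at the $2^n$ vertices of the cell, and this polynomial is the same for all cells of a block. The usual random checkerboard is the case in which each cell uses only its lower corner. A coefficient field is described by $O(M)$ numbers, however large $m$ is.

The control $u$ belongs to $U_{\rm ad}=[-1,1]^{n_u}$. The state equation is
$$-\operatorname{div}(\kappa\nabla y+g)+cy+\varphi(y)=f+\sum_{i=1}^{n_u}u_ib_i\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{2.1}$$
We write its weak form as $E(y,u,\xi)=0\in Y^*$. The output functional is
$$F(y,\xi)=\int_\Omega q_2y^2+q_1y+q_0+q_3\cdot\nabla y\,dx. \tag{2.2}$$
It includes the tracking functional $\frac12\|y-\hat q\|_{L^2(\Omega)}^2$ for a coefficient field $\hat q$.

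*Assumption* 2.1.

- The functions $\kappa,c,f,b_i,q_0,q_1,q_2$ and the components of $g$ and $q_3$ are coefficient fields. For all parameter values in the support of $\mu$, their absolute values are at most $\overline\kappa$, and $\kappa\ge\underline\kappa>0$, $c\ge0$.
- The function $\varphi$ is a nondecreasing polynomial, of degree at most 3 if $n=3$.
- The moments of $\mu$ are available to the algorithm.

The operator $E(\cdot,u,\xi)$ is strongly monotone with constant $\underline\kappa$ and Lipschitz continuous on bounded sets. Hence, (2.1) has a unique solution $y(u,\xi)$, which is uniformly bounded in $Y$ and continuous in $(u,\xi)$. With $\gamma\ge0$, the reduced problem is
$$\min_{u\in U_{\rm ad}}\hat J(u):=G(u)+\tfrac\gamma2|u|^2,\qquad G(u):=\mathbb E\,F(y(u,\xi),\xi). \tag{2.3}$$
A control $u\in U_{\rm ad}$ is *$\varepsilon$-optimal* if $\hat J(u)\le\min_{U_{\rm ad}}\hat J+\varepsilon$.

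### 2.2. Complexity results.

We call $n,r,d,n_u,\gamma,\varphi,\underline\kappa,\overline\kappa$ the *structural data*. The algorithm and all constants $C$ may depend on them. They do not depend on $M$, $m$, $\mu$, the coefficient fields, or $\varepsilon\in(0,\frac14]$. An *operation* is an arithmetic operation or a comparison on real numbers, or on integer indices with $O(\log(m/\varepsilon))$ bits. Bit complexity is discussed in Remark 5.1.

THEOREM 2.2. *Under Assumption 2.1, a deterministic algorithm computes*

(a) *a polynomial $P$ of degree at most $C\log(1/\varepsilon)$ with $\|G-P\|_{C^1(U_{\rm ad})}\le\varepsilon$, and*

(b) *an $\varepsilon$-optimal control for (2.3)*

*in at most*
$$C\,M\,\log m\;\exp\big(C(\log\tfrac1\varepsilon)^{1-1/n}\big) \tag{2.4}$$
*operations.*

Part (a) provides the bounds [12, (3.15) (a), (b)] at all feasible points simultaneously.

If $M=1$, the rule defining $\kappa$ also defines a stationary random field on $\mathbb R^n$ with cells of width one. Let $\bar a$ denote its homogenized matrix.

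COROLLARY 2.3. *For such a field, with $\underline\kappa\le\kappa\le\overline\kappa$ and the moments of $\mu$ given, the matrix $\bar a$ can be computed deterministically to accuracy $\varepsilon$ in at most $C\exp(C(\log\frac1\varepsilon)^{1-1/n})$ operations.*

The exponential time hypothesis (ETH) implies that 3-SAT formulas with $n_c$ clauses cannot be decided in time $2^{o(n_c)}$, see [19].

THEOREM 2.4. *Assume ETH and let $n\in\{2,3\}$. There are structural data such that no deterministic Turing machine computes $\varepsilon$-optimal controls, for all rational instances of Assumption 2.1 with finitely supported $\mu$, in time*
$$(\text{input length}+m)^{O(1)}\,\exp\Big(o\Big(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{1-1/n}\Big)\Big).$$

The hard instances have a random reaction coefficient $c$, and their number of blocks is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Theorem 2.4 makes no statement about the subclass $M=1$ or about Corollary 2.3.

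## 3. Error estimation procedure.

In this section we reduce the approximation of $G$ to the exact computation of finitely many Taylor coefficients. The arguments $u$ and $\xi$ are omitted where possible.

### 3.1. Space discretization.

For $L\ge\ell_1$, let $Y_L\subset Y$ consist of the continuous functions which are multilinear on the dyadic cubes of level $L$. These cubes in $[0,1)^n$ are the *elements* $T$. Let $y_L\in Y_L$ be the Galerkin solution of (2.1).

LEMMA 3.1. *There is $\vartheta>0$, depending only on the structural data, such that*
$$|F(y)-F(y_L)|\le C\,2^{-\vartheta(L-\ell_1)}$$
*for all $u\in U_{\rm ad}$ and all parameter values in the support of $\mu$.*

*Proof.* See Appendix A. ∎

The dimension of $Y_L$ will be of order $m\varepsilon^{-C}$. No vector of this length will be stored.

### 3.2. Continuation from a reference operator.

A *hat node* is a pair $v=(l,x)$ with $1\le l\le L$ and $x\in\Omega\cap2^{-l}\mathbb Z^n$. Let $\psi_v$ be the multilinear hat function of level $l$ with $\psi_v(x)=1$, and let $w_v=2^{(n-2)l}$. The BPX preconditioner [8] is
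$$B:Y_L^*\to Y_L,\qquad Be=\sum_v w_v\langle e,\psi_v\rangle\psi_v .$$
Its inverse $A_{\rm ref}=B^{-1}$ is symmetric and satisfies
$$C^{-1}\|y\|_Y^2\le\langle A_{\rm ref}y,y\rangle\le C\|y\|_Y^2\quad\text{for all }y\in Y_L, \tag{3.1}$$
with $C$ independent of $L$, see [24]. We consider the homotopy
$$H(t,y):=(1-t)A_{\rm ref}y+tE(y)=0\in Y_L^*. \tag{3.2}$$
For $t\in[0,1]$ it has a unique solution $y(t)$, with $y(0)=0$ and $y(1)=y_L$. The polynomial maps $H$ and $F$ are extended to complex arguments without conjugation.

LEMMA 3.2. *There is $\delta>0$, depending only on the structural data, such that $y(\cdot)$ extends holomorphically to $D=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$, with $\|y(t)\|_Y\le C$ on $D$.*

*Proof.* Let $t_0\in[0,1]$. By (3.1), $H(t_0,\cdot)$ is strongly monotone with a uniform constant. Thus $y_0=y(t_0)$ is uniformly bounded. The derivative $H_0=H_y(t_0,y_0)$ is real, symmetric, and uniformly coercive, so its complexification has a uniformly bounded inverse. By (3.1) and the embedding $Y\hookrightarrow L^{\deg\varphi+1}(\Omega)$, the first and second derivatives of $H$ are uniformly bounded on bounded complex sets.

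For $|t-t_0|<\delta$ and $\|y-y_0\|_Y\le\delta_1\le1$, the map $y\mapsto y-H_0^{-1}H(t,y)$ therefore has a derivative of norm at most $C(\delta+\delta_1)$. It moves $y_0$ by at most $C\delta$. Choosing first $\delta_1$ and then $\delta$ small makes it a contraction of this ball into itself.

The fixed point is holomorphic in $t$ and real for real $t$. Hence it equals $y(t)$ for $t\in[0,1]$. If two such discs in the $t$-plane intersect, they share a subinterval of $[0,1]$, and the extensions agree by the identity theorem. ∎

It follows that $\Gamma(t):=\mathbb E\,F(y(t))$ is holomorphic and uniformly bounded on $D$. Near $t=0$ we use the variable $\tau=t/(1-t)$. Then (3.2) reads
$$y=-\tau BE(y), \tag{3.3}$$
and we write
$$\Gamma=\sum_{j\ge0}\Gamma_j(u)\tau^j. \tag{3.4}$$
By induction in (3.3), $\Gamma_j$ is a polynomial of degree at most $j$ in $u$.

Following [7], we fix $\beta>1$ and a polynomial $\chi$ with rational coefficients such that
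$$\chi(0)=0,\qquad\chi(1)=1,\qquad\chi(\{|\lambda|\le\beta\})\subset D.$$
To see that they exist, put $\sigma=1-e^{-2/\delta}$, $\beta=\frac{1+\sigma}{2\sigma}$, and $\chi_0(\lambda)=-\frac\delta2\log(1-\sigma\lambda)$. For $|\lambda|\le\beta$, the real part of $\chi_0$ lies in $[-\frac\delta2\log2,\,1+\frac\delta2\log2]$, and the imaginary part has modulus at most $\pi\delta/4$. The image is thus a compact subset of $D$. A sufficiently close polynomial approximation with the same values at 0 and 1 has the required properties.

With $[\lambda^i]$ denoting the coefficient of $\lambda^i$, we define
$$P_k(u):=\sum_{i=0}^k[\lambda^i]\sum_{j=0}^k\Gamma_j(u)\Big(\frac{\chi(\lambda)}{1-\chi(\lambda)}\Big)^j,\qquad\text{where }L=\ell_1+k. \tag{3.5}$$

PROPOSITION 3.3. *There is $\varrho\in(0,1)$, depending only on the structural data, such that $\|G\|_{C^1(U_{\rm ad})}\le C$ and $\|G-P_k\|_{C^1(U_{\rm ad})}\le C\varrho^k$ for all $k\ge1$.*

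*Proof.* The number $P_k(u)$ is the Taylor polynomial of degree $k$ of $\Gamma\circ\chi$, evaluated at $\lambda=1$. Cauchy's estimate gives $|\Gamma(1)-P_k(u)|\le C\beta^{-k}$. Together with Lemma 3.1, this yields $|G-P_k|\le C\varrho_0^k$ on $U_{\rm ad}$ for some $\varrho_0<1$.

Since $\deg P_k\le k$, Markov's inequality gives $|\nabla P_1|\le C$ and $|\nabla(P_{k+1}-P_k)|\le C(k+1)^2\varrho_0^k$. Summation proves the claim for any $\varrho\in(\varrho_0,1)$. ∎

## 4. An algorithm for the Taylor coefficients.

The aim of this section is the following result.

THEOREM 4.1. *Let Assumption 2.1 hold, $L\ge\ell_1$, and $k\ge2$. Algorithm 1 computes the polynomials $\Gamma_0,\dots,\Gamma_k$ in (3.4) exactly, in at most $C\,M\,L\exp(Ck^{1-1/n})$ operations.*

### 4.1. A product formula.

In addition to the hat nodes, we introduce a *parameter node* $v=(\ell_1,x)$ for each cell vertex $x$. It is distinct from a hat node with the same label. Let $\mathcal V$ be the set of all nodes. A node $v=(l,x)$ has the level $l(v)=l$ and the *box*
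$$S_v=x+2^{-l}[-1,1]^n.$$

We work with formal series in the following variables:

- For each hat node, there are commuting variables $y_v,z_v$ and anticommuting variables $\theta_v,\zeta_v$. They have degree 1. The anticommuting variables generate an exterior algebra and commute with all other variables.
- For each parameter node, there are the $r$ components of $\xi_v$. They have degree 2.
- For each node, there is a marker $s_v$ of degree 2.
- Finally, there are $u_1,\dots,u_{n_u}$ and a variable $\eta$ with $\eta^2=0$. They have degree 0.

The variables in the first two items are called the *variables of $v$*.

The *contraction* $\langle\cdot\rangle_v$ is a linear map which removes the variables of $v$. Let $Z$ be free of them. For a hat node, we put
$$\langle y_v^iz_v^{i'}Z\rangle_v=\delta_{ii'}\,i!\,(w_vs_v)^iZ,\qquad\langle y_v^iz_v^{i'}\zeta_v\theta_vZ\rangle_v=-\delta_{ii'}\,i!\,(w_vs_v)^{i+1}Z,$$
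and terms containing exactly one of $\theta_v,\zeta_v$ are mapped to zero. For a parameter node and $\nu\in\mathbb N_0^r$, we put
$$\langle\xi_v^\nu Z\rangle_v=s_v^{|\nu|}\Big(\int\xi^\nu\,d\mu\Big)Z.$$
Contractions preserve the degree and commute with each other. Moreover, $\langle\cdot\rangle_v$ commutes with multiplication by series that are free of the variables of $v$. We write $\langle\cdot\rangle_{\mathcal W}$ for the contraction of all nodes in $\mathcal W\subset\mathcal V$.

Let $y=\sum_vy_v\psi_v$, and define $z,\theta,\zeta$ likewise. For an element $T$, let $F_T$ be the integral (2.2) over $T$, and let
$$\begin{aligned}W_T=&-\int_T(\kappa\nabla y+g)\cdot\nabla z+\Big(cy+\varphi(y)-f-\sum_iu_ib_i\Big)z\,dx\\&-\int_T\kappa\nabla\zeta\cdot\nabla\theta+(c+\varphi'(y))\,\zeta\theta\,dx.\end{aligned}$$
The factors
$$Z_T=(1+\eta F_T)\exp(W_T)$$
commute with each other. If a variable of $v$ occurs in $Z_T$, then $T\subset S_v$.

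For $\alpha\in\mathbb N_0^{\mathcal V}$, let $|\alpha|$ be the sum of its entries and $|\alpha|_{\rm hat}$ the sum over the hat nodes. We set
$$K=k+d(k+1).$$

LEMMA 4.2. *Write the coefficient of $\eta$ in $\langle\prod_TZ_T\rangle_{\mathcal V}$ as $\sum_\alpha\Gamma^{(\alpha)}(u)s^\alpha$. Then, for $j\le k$,*
$$\Gamma_j=\sum_{|\alpha|_{\rm hat}=j,\ |\alpha|\le K}\Gamma^{(\alpha)}. \tag{4.1}$$

*Proof.* Put $\Phi_v=-\langle E(y),\psi_v\rangle$. We regard it as a polynomial in $\mathsf y=(y_v)_v$ and denote the Jacobian by $\Phi'$. Then
$$\sum_TW_T=\sum_vz_v\Phi_v+\sum_{v,v'}\zeta_v\Phi'_{vv'}\theta_{v'},$$
and the coefficient of $\eta$ in $\prod_TZ_T$ is $F\exp(\sum_TW_T)$. Let $\hat s_v=w_vs_v$.

The exponential of the second sum equals $\prod_v(1+\zeta_v\sum_{v'}\Phi'_{vv'}\theta_{v'})$. Contracting its anticommuting variables gives
$$\sum_{\mathcal W}\det(\Phi'_{\mathcal W\mathcal W})\prod_{v\in\mathcal W}(-\hat s_v)=\det(I-\operatorname{diag}(\hat s)\Phi')=:\Delta(\mathsf y),$$
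where $\mathcal W$ runs over all sets of hat nodes. The exponential of the first sum is $\sum_\alpha z^\alpha\Phi^\alpha/\alpha!$. Thus, contracting all hat nodes gives $\sum_\alpha\hat s^\alpha[\mathsf y^\alpha](F\Delta\Phi^\alpha)$.

Let $\mathsf y^*$ be the formal power series solving $y_v=\hat s_v\Phi_v(\mathsf y)$. The Lagrange–Good formula [16, 14] states that
$$\sum_\alpha\hat s^\alpha[\mathsf y^\alpha](\Psi\Phi^\alpha)=\frac{\Psi(\mathsf y^*)}{\Delta(\mathsf y^*)}$$
for every polynomial $\Psi$. By linearity, the coefficients of $\Psi$ may depend on $\hat s$. Choosing $\Psi=F\Delta$ gives $F(\mathsf y^*)$.

If $s_v=\tau$ for all hat nodes, then $\sum_vy_v^*\psi_v$ is the formal solution of (3.3). Contracting the parameter nodes and setting their markers to one takes the expectation. This proves (4.1) without the restriction on $|\alpha|$.

Each term of $W_T$ contains exactly one factor $z_v$ or $\zeta_v$, and at most $d$ parameter components. A term contributing to $s^\alpha$ therefore uses exactly $|\alpha|_{\rm hat}$ terms of the $W_T$ and one term of $F$. Hence $|\alpha|\le j+d(j+1)\le K$. ∎

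### 4.2. Choice of the shift.

Let $N$ be the smallest power of 3 with $N\ge24nK$. We define
$$a=\lceil(\log_2K)/n\rceil,\qquad\Lambda=40nK2^a,\qquad j_*=\lceil\log_2N\rceil,$$
and the prices
$$\pi_j=\begin{cases}4^j&\text{if }j<j_*,\ j\le a,\\4^a(1+j-a)&\text{if }a<j<j_*,\\2\Lambda+1&\text{if }j=j_*.\end{cases}$$

For a *shift* $\omega\in\{0,\dots,N-1\}$, the *$\omega$-cubes of level $l\ge0$* are the dyadic cubes of level $l$ translated by $\frac\omega N(1,\dots,1)$. Each is the union of $2^n$ children. A node is *cut at level $l$* if its box is not contained in a single $\omega$-cube of level $l$. It is then also cut at all finer levels. We put
$$\operatorname{cost}_\omega(v)=\sum_{j=1}^{\min\{j_*,l(v)\}}\pi_j\,\mathbf 1[v\text{ is cut at level }l(v)-j],\qquad\operatorname{cost}_\omega(\alpha)=\sum_v\alpha_v\operatorname{cost}_\omega(v).$$
For a set $I$ of shifts, let $\operatorname{cost}_I=\sum_{\omega\in I}\operatorname{cost}_\omega$.

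We assign a shift $\omega(\alpha)$ to each $\alpha$ by a ternary search. Starting from $\{0,\dots,N-1\}$, we split the current interval into three equal subintervals. We pass to the first one which minimizes $\operatorname{cost}_I(\alpha)$, and repeat until one shift remains.

For given $\omega$, let $\mathcal I_\omega$ be the set of the $3\log_3N$ intervals that are compared on the way to $\omega$. It contains $\{\omega\}$.

LEMMA 4.3. *If $|\alpha|\le K$, then $\operatorname{cost}_{\omega(\alpha)}(\alpha)\le\Lambda$. For each $\omega$, the numbers $(\operatorname{cost}_I(\alpha))_{I\in\mathcal I_\omega}$ determine whether $\omega(\alpha)=\omega$.*

*Proof.* The second statement holds by construction.

Suppose that $v$ is cut at level $l=l(v)-j$, where $j\le j_*$. Then some coordinate projection of $S_v$ contains a point of $\frac\omega N+2^{-l}\mathbb Z$. For each coordinate, this confines $2^l\omega/N$ modulo 1 to an arc of length $2^{1-j}$. Since $N$ is odd, $\omega\mapsto2^l\omega$ permutes the residues modulo $N$. The number of such shifts is therefore at most
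$$n(2^{1-j}N+1)\le4n2^{-j}N.$$

We have $\sum_{j<j_*}\pi_j2^{-j}\le2^{a+1}+3\cdot2^a$. Consequently,
$$\frac1N\sum_\omega\operatorname{cost}_\omega(\alpha)\le K\Big(20n2^a+\frac{4n(2\Lambda+1)}N\Big)\le\frac\Lambda2+\frac\Lambda2.$$
The average cost over the current interval does not increase during the search, which proves the first statement. ∎

We can thus evaluate (4.1) separately for each shift. The second statement of the lemma allows us to do so with only $O(\log k)$ additive counters, and without counting any term twice.

### 4.3. Formulation of the algorithm.

We fix $\omega$ and substitute
$$s_v:=\sigma_0\,\tau^{\mathbf 1[v\text{ is a hat node}]}\prod_{I\in\mathcal I_\omega}\sigma_I^{\operatorname{cost}_I(v)} \tag{4.2}$$
in all contractions. The new variable $\sigma_0$ has degree 2, while $\tau$ and the $\sigma_I$ have degree 0.

We introduce a second grading, the *weight*. The variables of a hat node $v$ have weight $\operatorname{cost}_\omega(v)$, and those of a parameter node have weight $2\operatorname{cost}_\omega(v)$. The variable $\sigma_{\{\omega\}}$ has weight 2. All other variables have weight 0.

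Contractions preserve degree and weight. Hence the monomials of degree greater than $2K$ or weight greater than $2\Lambda$ generate an ideal $\mathcal N$ which is invariant under all contractions. By Lemma 4.3, the terms of (4.1) with $\omega(\alpha)=\omega$ give monomials outside $\mathcal N$. We may therefore compute modulo $\mathcal N$.

Let $x_T$ be the center of $T$. For an $\omega$-cube $Q$ of level $l\le L$, we define
$$\mathcal V(Q)=\{v:l(v)>l,\ S_v\subset Q\},\qquad Z(Q)=\Big\langle\prod_{T:\,x_T\in Q}Z_T\Big\rangle_{\mathcal V(Q)}.$$
Let $Q'$ run over the children of $Q$. The variables of a node in $\mathcal V(Q')$ occur only in factors with $x_T\in Q'$. Therefore,
$$Z(Q)=\Big\langle\prod_{Q'}Z(Q')\Big\rangle_{\mathcal V(Q)\setminus\bigcup_{Q'}\mathcal V(Q')}. \tag{4.3}$$

*Coarse variables.* The function $y^l=\sum_{l(v)\le l}y_v\psi_v$, extended by zero, is multilinear on each dyadic cube of level $l$. Let $X(Q)$ be the set of the at most $3^n$ vertices of the dyadic cubes of level $l$ that meet $Q$. Then $Z(Q)$ depends on the $y_v$ with $l(v)\le l$ only through the values $y^l(x)$, $x\in X(Q)$. The same holds for $z,\theta,\zeta$.

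We treat these values as new *auxiliary variables* of degree 1, which commute or anticommute like the variables they represent. For a child $Q'$ and $x\in X(Q')$, we have
$$y^{l+1}(x)=(\text{multilinear interpolant of the values }y^l|_{X(Q)})(x)+y_{(l+1,x)}, \tag{4.4}$$
and likewise for $z,\theta,\zeta$. The last term is omitted if $x\notin\Omega$. The box of the node $(l+1,x)$ meets $Q'$.

*Tables.* The *table* of $Q$ is a polynomial which represents $Z(Q)$. It is defined recursively, and it equals 1 if $Q$ does not meet $\Omega$.

An $\omega$-cube of level $L$ contains at most one center $x_T$. Its table is $Z_T$, expressed in auxiliary variables and truncated at degree $2K$, or 1 if there is no such center. For $l<L$, we perform three steps:

1. Multiply the tables of the children and substitute (4.4).
2. Contract the nodes specified in (4.3).
3. Delete every monomial of degree greater than $2K$ or price greater than $2\Lambda$.

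In step 3, each factor which is a variable of a node $v$ with $l(v)>l$ has the price $\pi_{\min\{l(v)-l,\,j_*\}}$. The price of a monomial is the sum of these prices, counted with multiplicity.

LEMMA 4.4. *If the auxiliary variables are replaced by the linear forms they represent, the table of $Q$ equals $Z(Q)$ modulo $\mathcal N$. If a variable of a node $v$ occurs explicitly in the table, then $S_v$ meets $Q$, $v\notin\mathcal V(Q)$, and $v$ is a parameter node or $l(v)>l$.*

*Proof.* Both statements hold on level $L$. We proceed by downward induction. The second statement is preserved because of the observation following (4.4) and step 2.

After step 1, the auxiliary variables represent only nodes of level at most $l$. These are not contracted in step 2. Hence steps 1 and 2 realize (4.3) modulo $\mathcal N$.

A node with $l(v)>l$ which remains after step 2 has a box that meets $Q$ and is not contained in $Q$. It is therefore cut at level $l$ and at all finer levels, so its cost is at least its price. Auxiliary variables represent forms which are homogeneous of degree 1, and all weights are nonnegative. Thus, every monomial deleted in step 3 represents an element of $\mathcal N$. ∎

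*Types.* Let $Q=\frac\omega N(1,\dots,1)+2^{-l}(i+[0,1)^n)$ meet $\Omega$. If $l\le\ell_0$, the *type* of $Q$ is $i$. If $l>\ell_0$, consider the dyadic cubes of level $l$ at maximum-norm distance at most $2^{-l}$ from $Q$, indexed by their position relative to $Q$. The type then records:

- the vector $i$ modulo $2^{j_*}$;
- for each of these cubes, the block containing it, or that it lies outside $[0,1)^n$;
- if $l>\ell_1$, for each of these cubes, the position of the cell containing it relative to the cell containing the lower corner of $Q$. Here the cell grid is continued to $\mathbb R^n$.

LEMMA 4.5. *On each level there are at most $CMN^n$ types. The tables of two cubes of the same level and type agree after a translation of the variable names.*

*Proof.* For $l\le\ell_0$, at most $CM$ cubes meet $\Omega$, and the second statement is trivial. Let $l>\ell_0$.

There are $2^{nj_*}\le(2N)^n$ residues. The other entries of the type are determined by one nearby block and by the information which of the boundedly many nearby level-$l$ hyperplanes bound blocks or cells. This proves the count.

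Let $Q$ and $Q+e$ have the same type. Then $e\in2^{j_*-l}\mathbb Z^n$. Translation by $e$ maps the descendants of $Q$ to those of $Q+e$. It does the same for the elements centered in $Q$, and for the hat nodes of level greater than $l$ whose boxes meet $Q$. It preserves the block of each such element.

Let $l(v)>l$. The cost of $v$, for any shift, depends only on grids of level at least $l(v)-j_*$. These grids are invariant under translation by $e$. Hence the markers (4.2) are preserved.

If $l\le\ell_1$, then $e\in h\mathbb Z^n$, so cells and parameter nodes are translated by $e$ as well. Their contractions agree because the parameters have the same law. If $l>\ell_1$, the last entry of the type shows that the cells containing corresponding elements differ by one common vector in $h\mathbb Z^n$. We rename the parameters by this vector. No parameter node is contracted in $Q$ or its descendants in this case.

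Thus, the two recursions start from corresponding tables and perform corresponding steps. ∎

The complete method is listed in Algorithm 1.

---

**Algorithm 1:** Exact computation of $\Gamma_0,\dots,\Gamma_k$

**Input:** Coefficient fields, moments of $\mu$ up to order $CK$, level $L$, order $k$.

Set $\Gamma_j:=0$ for $j=0,\dots,k$.

**for** $\omega=0,\dots,N-1$ **do**

1. Take the $\omega$-cubes of level 0 which meet $\Omega$ as representatives. For $l=1,\dots,L$, consider the children of the representatives of level $l-1$ which meet $\Omega$, and choose one representative of each type that occurs.
2. For $l=L,\dots,0$, compute the tables of the representatives. Obtain the tables of their children by Lemma 4.5.
3. Set the auxiliary variables of level 0 to zero, multiply the at most $2^n$ tables of level 0, and contract all remaining nodes. Delete the monomials in $\mathcal N$.
4. For each monomial $\eta\,\tau^j\sigma_0^{i}\prod_I\sigma_I^{c_I}$ with $j\le k$ whose counters $(c_I)_I$ lead the ternary search to $\omega$, add its coefficient, which is a polynomial in $u$, to $\Gamma_j$.

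**Output:** $\Gamma_0,\dots,\Gamma_k$.

---

### 4.4. Complexity proof.

It remains to bound the size of the tables.

LEMMA 4.6. *Every table has at most $\exp(Ck^{1-1/n})$ monomials.*

*Proof.* Let $Q$ have level $l$. The number of auxiliary variables is bounded. So is the number of parameter nodes of level at most $l$ whose boxes meet $Q$. The exponents of all these variables are at most $2K$.

The degree of a monomial with respect to $u$ is also at most $2K$. Indeed, each $u_i$ enters together with a factor $z_v$, and all operations preserve the degree. The monomial in $\tau,\sigma_0,(\sigma_I)_I$ is a product of at most $K$ markers (4.2). It has $O(\log k)$ exponents, each bounded by a polynomial in $k$. Together, these variables give at most $\exp(C\log^2k)$ possibilities.

By Lemma 4.4, every other variable belongs to a node of some level $l+j$, $j\ge1$, whose box meets $Q$ and its complement. For each $j$ there are at most $C2^{j(n-1)}$ such variables. Those with $j\ge j_*$ have been deleted. For any $\beta_0>0$, the number of monomials of price at most $2\Lambda$ in the remaining variables is at most
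$$e^{2\beta_0\Lambda}\prod_{j<j_*}\big(1-e^{-\beta_0\pi_j}\big)^{-C2^{j(n-1)}}. \tag{4.5}$$

We choose $\beta_0=n4^{-a}$. Then $2\beta_0\Lambda=80n^2K2^{-a}\le CK^{1-1/n}$. We use $-\log(1-e^{-x})\le\log(1+1/x)$ for $j\le a$, and $-\log(1-e^{-x})\le2e^{-x}$, valid for $x\ge1$, for $j>a$. The logarithm of the product in (4.5) is then at most
$$C\sum_{j\le a}2^{j(n-1)}\log(1+4^{a-j})+C\sum_{j>a}2^{j(n-1)}e^{-n(1+j-a)}\le C\,2^{a(n-1)}\le CK^{1-1/n}.$$
Since $K\le Ck$, the claim follows. ∎

*Proof of Theorem 4.1.* By Lemmas 4.4 and 4.5, step 3 of Algorithm 1 yields $\langle\prod_TZ_T\rangle_{\mathcal V}$, with the substitution (4.2), modulo $\mathcal N$. By Lemma 4.3, step 4 adds exactly the terms of (4.1) with $\omega(\alpha)=\omega$. Summation over $\omega$ gives $\Gamma_j$.

A table of level $L$ has boundedly many variables and is computed in $k^C$ operations. For any other table, we multiply at most $2^n$ tables. Since (4.4) involves boundedly many variables, it turns each monomial into at most $k^C$ monomials. Contracting or renaming a monomial, including the evaluation of (4.2), takes $k^C$ operations. By Lemma 4.6, one table therefore costs $\exp(Ck^{1-1/n})$ operations, and so do steps 3 and 4.

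There are $N\le Ck$ shifts, $L+1$ levels, and at most $CMN^n$ representatives per level. The types can be stored in an array of this length, as in the proof of Lemma 4.5. This gives the stated bound. ∎

## 5. Application to optimal control and homogenization.

*Proof of Theorem 2.2.* We choose $k=\lceil C\log(1/\varepsilon)\rceil$ and $L=\ell_1+k\le Ck\log m$. By Proposition 3.3, $P=P_k$ satisfies (a). By Theorem 4.1 and (3.5), it is computed within the bound (2.4).

For (b), let $\hat P=P+\frac\gamma2|\cdot|^2$. Its values and its gradient on $U_{\rm ad}$ are bounded by $C$. The solvability of a bounded number of polynomial inequalities of degree at most $k$ in $n_u$ real variables can be decided in $k^{O(n_u)}$ operations [27].

Using this test and bisection, we find $p$ with $\min\hat P\le p\le\min\hat P+\varepsilon$. We then repeatedly halve the box $U_{\rm ad}$ along a longest edge, always keeping a half that contains a point with $\hat P\le p$. After $O(\log(1/\varepsilon))$ tests in total, the box has diameter at most $\varepsilon$. Its center is $C\varepsilon$-optimal for $\hat P$, and thus for $\hat J$. Replacing $\varepsilon$ by $\varepsilon/C$ concludes the proof. ∎

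*Remark* 5.1. Suppose that the data are rational and $\mu$ has finite support. A table coefficient is a sum of at most $2^{O(KL)}$ products. Each product consists of $O(K)$ element coefficients, moments of total order $O(K)$, $O(KL)$ dyadic weights, and factorials of total order $O(K)$ or their inverses. These products have a common denominator of polynomial bit length. The weights in (3.5) are rational, and the test in [27] has polynomial bit complexity for fixed $n_u$. Hence the bit complexity exceeds (2.4) only by a factor polynomial in the input length, $\log m$, and $\log(1/\varepsilon)$. In particular, Theorems 2.2 and 2.4 can be compared in the same model.

*Proof of Corollary 2.3.* Let $p\in\mathbb R^n$ with $|p|\le2$, and let $s\in\mathbb N$. We put
$$e(s)=\mathbb E\min_{y\in H_0^1((0,s)^n)}\ s^{-n}\int_{(0,s)^n}\tfrac12\kappa|p+\nabla y|^2\,dx.$$
After scaling the cells to width $\frac14$, the field is $\mathbb Z^n$-stationary and has unit range of dependence. For such fields, [3, Thm. 2.4] implies that the expected Dirichlet energies of triadic cubes converge at an algebraic rate. In our notation,
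$$|e(4\cdot3^j)-\tfrac12p\cdot\bar ap|\le C3^{-\vartheta_1j},$$
where $C$ and $\vartheta_1>0$ depend only on $n,\underline\kappa,\overline\kappa$.

Tiling a cube of side $s'\ge s$ by cubes of side $s$, and taking $y=0$ on the remainder, gives $e(s')\le e(s)+Cs/s'$. Letting $s'=4\cdot3^j\to\infty$ shows that $e(s)\ge\frac12p\cdot\bar ap$ for all $s$. Choosing instead $s=4\cdot3^j$ of the order $\sqrt{s'}$ gives
$$0\le e(s')-\tfrac12p\cdot\bar ap\le C(s')^{-\vartheta_2}$$
for some $\vartheta_2>0$. It thus suffices to compute $e(2^{\ell_1})$ with $\ell_1=\lceil C\log(1/\varepsilon)\rceil$.

After rescaling to $\Omega$, the minimizer solves (2.1) with $g=\kappa p$ and $c=f=b_i=\varphi=0$. Its energy is $\frac12\int_\Omega\kappa p\cdot(p+\nabla y)\,dx$, which has the form (2.2). We apply Theorem 2.2 (a) with $M=1$ and $\log m\le C\log(1/\varepsilon)$. The entries of $\bar a$ follow by polarization. ∎

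## 6. A lower bound.

We prove Theorem 2.4 by encoding a satisfiability problem in the reaction coefficient.

LEMMA 6.1. *A 3-SAT formula with $n_c$ clauses can be transformed in polynomial time into an equisatisfiable system of constraints on a grid in $\mathbb Z^n$ of side $O(n_c^{1/(n-1)})$. Each vertex carries a bounded number of bits. Each cell carries one constraint, which involves only the bits at its vertices.*

*Proof.* We give each clause its own copies of its variables and join consecutive occurrences of a variable by an edge. This yields a multigraph of degree at most 6 on the clauses. We place the clauses at distinct points of $\{1,\dots,R\}^{n-1}\times\{0\}$, where $R=\lceil n_c^{1/(n-1)}\rceil$. Each edge is routed vertically up to an assigned height, then horizontally, and then down again.

For $n=2$, every edge gets its own height. For $n=3$, an edge from $(i,j)$ to $(i',j')$ is routed via $(i',j)$. We choose the heights so that edges of equal height have different values of $j$ and different values of $i'$. Each edge conflicts with at most $12R$ others, so a greedy choice needs at most $12R+1$ heights.

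In both cases, each grid point lies on boundedly many paths. We place a copy of the corresponding variable at each point of a path and require consecutive copies to agree. Each of these requirements, and each clause, is assigned to a cell whose vertices carry its bits. The constraint of a cell is the conjunction of everything assigned to it. ∎

*Proof of Theorem 2.4.* We choose $h=2^{-\ell_1}$ of the order $n_c^{-1/(n-1)}$ and place the grid of Lemma 6.1 in $[\frac14,\frac34]^n$. Let $\mathcal C$ be the set of all cells in this subcube, and let $n_1=|\mathcal C|$. Both $n_1$ and $m$ are of the order $n_c^{n/(n-1)}$. We take $\ell_0=\ell_1$.

The parameters have $r$ independent components with values in $\{0,1\}$. The first equals 1 with probability $p$. The others are fair bits and represent the bits of Lemma 6.1. For $D\in\mathcal C$, let $X_D$ be the first component at the lower corner of $D$. Let $a_D\in\{0,1\}$ indicate whether the constraint of $D$ holds. It is a polynomial of bounded degree in the fair bits.

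We put
$$V=\sum_{D\in\mathcal C}X_Da_D\mathbf 1_D,\qquad c=1-V,\qquad\kappa=b_1=1,\qquad q_1=-1,$$
and $n_u=\gamma=1$. All other coefficient fields and $\varphi$ vanish. Assumption 2.1 holds with structural data independent of the formula.

Let $y_1$ be the state for $u=1$, and let $\Theta(p)=\mathbb E\int_\Omega y_1\,dx\in[0,1]$. Then $\hat J(u)=\frac12u^2-\Theta(p)u$. Hence, an $\varepsilon$-optimal control differs from $\Theta(p)$ by at most $\sqrt{2\varepsilon}$.

The Dirichlet solution operator $\mathcal G=(-\Delta+1)^{-1}$ has norm less than one on $L^2(\Omega)$. Its kernel is nonnegative and is bounded below by a positive constant for both arguments in $[\frac14,\frac34]^n$. We expand $y_1=\sum_{j\ge0}(\mathcal GV)^j\mathcal G1$ and use $X_D,a_D\in\{0,1\}$. This gives
$$\Theta(p)=\sum_{j\ge0}\ \sum_{D_1,\dots,D_j\in\mathcal C}p^{|\{D_1,\dots,D_j\}|}\ \mathbb P(a_{D_1}=\dots=a_{D_j}=1)\int_\Omega\mathcal G\mathbf 1_{D_1}\mathcal G\cdots\mathbf 1_{D_j}\mathcal G1\,dx.$$
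All terms are nonnegative, and $\Theta$ is a polynomial of degree at most $n_1$.

The coefficient $\Theta_*$ of $p^{n_1}$ collects the sequences which visit every cell of $\mathcal C$. If the formula is unsatisfiable, then $\Theta_*=0$. Otherwise, a single sequence visiting each cell once shows
$$\Theta_*\ge2^{-rm}C^{-n_1}h^{nn_1}\ge\exp(-Cn_1\log n_1).$$

On the other hand,
$$\Theta_*=\frac{n_1^{n_1}}{n_1!}\sum_{i=0}^{n_1}(-1)^{n_1-i}\binom{n_1}i\,\Theta(i/n_1).$$
This formula amplifies errors by at most $(2e)^{n_1}$. Satisfiability is therefore decided by $n_1+1$ controls which are $\varepsilon$-optimal, where $\log(1/\varepsilon)$ is of the order $n_1\log n_1$.

For this accuracy, $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1-1/n}$ is of the order $n_c$. The input length and $m$ are polynomial in $n_c$. A machine as in the theorem would thus decide 3-SAT in time $2^{o(n_c)}$, contradicting ETH. ∎

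## Appendix A. Proof of Lemma 3.1.

The states $y$ and $y_L$ are uniformly bounded in $Y$. Strong monotonicity, Lipschitz continuity on bounded sets, and Galerkin orthogonality give
$$|F(y)-F(y_L)|\le C\|y-y_L\|_Y\le C\inf_{\tilde y\in Y_L}\|y-\tilde y\|_Y. \tag{A.1}$$
By the Sobolev embedding and the restriction on $\deg\varphi$, the function $\tilde f=f+\sum_iu_ib_i-cy-\varphi(y)$ is uniformly bounded in $L^2(\Omega)$.

We reflect $y$ and $\tilde f$ oddly and $\kappa$ evenly at the faces of $\Omega$, and reflect $g$ like $\nabla y$. This yields a 2-periodic weak solution of $-\operatorname{div}(\kappa\nabla y+g)=\tilde f$. All norms below are taken over one period.

Meyers' estimate [22] provides an exponent $p\in(2,6]$, depending only on $n$ and $\overline\kappa/\underline\kappa$, such that
$$\|\nabla y\|_{L^p}\le C\big(\|\nabla y\|_{L^2}+\|g\|_{L^p}+\|\tilde f\|_{L^2}\big)\le C.$$

Let $|e|\le h$, and let a subscript $e$ denote translation by $e$. The difference $y_e-y$ satisfies
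$$-\operatorname{div}(\kappa_e\nabla(y_e-y))=\operatorname{div}\big((\kappa_e-\kappa)\nabla y+g_e-g\big)+\tilde f_e-\tilde f.$$
The functions $\kappa_e-\kappa$ and $g_e-g$ are bounded and vanish outside a set of measure at most $C|e|/h$. Moreover, $\|\tilde f_e-\tilde f\|_{H^{-1}}\le C|e|$. Testing with $y_e-y$ and using Hölder's inequality gives
$$\|\nabla y_e-\nabla y\|_{L^2}\le C(|e|/h)^\vartheta,\qquad\vartheta=\tfrac12-\tfrac1p. \tag{A.2}$$

Let $\rho=2^{-L}\le h$, and let $y^\rho$ be the convolution of $y$ with a radial mollifier of radius $\rho$. This function is odd with respect to the faces and thus vanishes on $\partial\Omega$. The gradient of the mollifier has mean zero, so (A.2) implies
$$\|\nabla(y-y^\rho)\|_{L^2}+\rho\|\nabla^2y^\rho\|_{L^2}\le C(\rho/h)^\vartheta.$$
The nodal interpolant $\tilde y\in Y_L$ of $y^\rho$ satisfies $\|y^\rho-\tilde y\|_Y\le C\rho\|\nabla^2y^\rho\|_{L^2}$. Inserting it into (A.1) and using $\rho/h=2^{-(L-\ell_1)}$ proves the lemma. ∎
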